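# What One Instrument Identifies in Confounded Networks of Noisy-OR and Noisy-AND Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Three facts govern the estimation of linear causal models from covariances when there may be unmeasured common causes:

(1) an instrument yields one equation per variable, and so cannot separate two confounded causes of the same effect;

(2) to identify an unrestricted model, every variable must be randomized in some experiment; and

(3) when some confounding is excluded, many path diagrams are identified from passive observation.

We study the corresponding questions for binary networks of noisy-OR and noisy-AND gates whose unmeasured background causes have an arbitrary positive joint distribution. Given a causal order and the gate types, one binary instrument determines the causal power of every edge that leaves it or any of its descendants. This holds at every parameter value, with no exclusion restriction. It is a case of a necessary and sufficient graphical criterion for arbitrary sets of experiments. For gates that mix generative and preventive causes, the criterion characterizes generic identification up to finitely many values.

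For a noisy-OR network on $n$ variables whose graph is unknown and may have feedback, one instrument determines the power of $u$ on $v$ whenever it reaches $u$ by a path that avoids $v$ and has fewer than $n-2-2\log_2 n$ edges. This result requires the baseline distribution to avoid a fixed null set.

Finally, (3) carries over. Every acyclic path diagram that is generically identified up to finitely many values as a linear model is so identified as a net of noisy-OR and noisy-AND gates.

## 1 INTRODUCTION

Nets of noisy-OR and noisy-AND gates resemble linear models in having one parameter per edge, which Cheng (1997) calls its causal power. Danks and Glymour (2001) asked how much of the linear theory survives in these nets. They showed that an instrument identifies one confounded edge in the standard three-variable design. They also showed that correlations multiply along a single trek but do not add over several treks. Linear identification arguments rest on that addition, so they cannot simply be copied for larger nets.

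The closest general result is due to Hyttinen, *et al.* (2011). They showed that an acyclic noisy-OR net with arbitrary confounding is identified, graph included, from passive data together with experiments satisfying the *pair condition*: for each ordered pair of variables, some experiment randomizes the first and observes the second. The same condition governs linear models (Hyttinen, *et al.*, 2012). It is necessary in the worst case, and it requires that every variable can be manipulated. Feng and Chen (2021) treat passive data for several special arrangements of hidden noisy-OR causes, and raise the problem of cyclic graphs. In linear models, limitations (1) and (2) can be eased by further assumptions, such as non-Gaussian noise (Tramontano, *et al.*, 2025) or random shifts in three or more environments (Rothenhäusler, *et al.*, 2015).

We determine which experiments identify which causal powers (section 3.1). The cause itself need not be randomized. It is enough to randomize any one of its ancestors, so a single instrument can identify a complete graph on $n$ mutually confounded variables. For almost every background distribution, and under a bound on path lengths, the graph need not be known, and a noisy-OR net may have feedback (section 3.2). We then show that, in spite of the failure of the trek rule, generic identification up to finitely many values passes from linear models to these nets (section 3.3).

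Our main tool is a multiplicative residual. Single residuals of this kind are used in instrumental variable estimation (Robins, 1994; Mullahy, 1997), and products of them occur in the final-size equations for epidemics (Ball, 1986). Using them to block paths extends the conditioning on zeros of Hyttinen, *et al.* (2011).

## 2 GENERAL RESULTS

Let $G$ be a directed acyclic graph (DAG) on a finite set $V$, with each edge labeled *generative* or *preventive*. Write $gen(v)$ and $pre(v)$ for the two kinds of parents of $v$. A *Cheng net* is the system of binary variables

$$X_v=\Big(U_v\vee\bigvee_{u\in gen(v)}B_{uv}X_u\Big)\wedge\bigwedge_{u\in pre(v)}\neg(B_{uv}X_u).$$

The *switches* $B_{uv}$ are independent of each other and of the *background* $U=(U_v)$. The *power* of an edge is $q_{uv}=P(B_{uv}=1)\in(0,1)$. We put $q_{uv}=0$ for non-edges, and $r_{uv}=1-q_{uv}$. The law $\nu$ of $U$ is strictly positive and, unless we say otherwise, unrestricted. Thus any variables may be confounded in any way through their backgrounds.

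A variable is a *noisy-OR gate* if it has no preventive parents, and a *noisy-AND gate* if it has no generative parents. The net is *pure* if every variable is one or the other.

An *experiment* is a set $J\subseteq V$ of randomized variables. Its data are the laws of $X_{V\setminus J}$ under all settings of $X_J$. Passive observation is $J=\emptyset$. An *instrument* is a parentless variable $Z$ whose background is independent of the rest. Observing it amounts to the experiment $\{Z\}$. It may have edges to any or all of the other variables.

A power is *identified* at a parameter point if it has the same value at all points that give the same data. It is *finitely identified* if, at almost every point, the data leave it only finitely many values.

We use the Jacobian criterion in the following form. Suppose that, at almost every point, each tangent vector that leaves the data unchanged to first order also leaves $q_e$ unchanged. Since the data are polynomial in the parameters, $q_e$ is then algebraic over the data, and so is finitely identified.

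### 2.1 RESIDUALS

Put $g_v=\prod_{u\in gen(v)}r_{uv}^{X_u}$ and $h_v=\prod_{u\in pre(v)}r_{uv}^{X_u}$. Given $U$ and the variables before $v$ in a causal order, $X_v=1$ with probability $h_v\,(1-g_v(1-U_v))$. Define

$$\varepsilon_v=\frac{1-X_v/h_v}{g_v},\qquad \varepsilon_A=\prod_{v\in A}\varepsilon_v .$$

**Lemma 2.1.1:** Under any setting of $X_J$, the functions $\varepsilon_A$ with $A\subseteq V\setminus J$ form a basis for the functions of $X_{V\setminus J}$, and $E[\varepsilon_A]=P(U_A=0)$.

**Proof:** Each $\varepsilon_v$ is affine in $X_v$, with coefficients that depend only on earlier variables and a slope that never vanishes. The first claim follows by induction along the order.

Given $U$ and the earlier variables, $\varepsilon_v$ has mean $1-U_v$. Replacing the factors of $\varepsilon_A$ by these means, from last to first, proves the second claim. We call this operation *peeling*. ∎

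In particular, for fixed powers, the laws of $X_{V\setminus J}$ and $U_{V\setminus J}$ are related by an invertible linear map.

### 2.2 ISOLATING A TREK

In a pure net we *recode* the noisy-AND gates by putting $Y_v=1-X_v$ and $U_v^*=1-U_v$. For the noisy-OR gates we put $Y_v=X_v$ and $U^*_v=U_v$. (A parentless variable may be given either type.) Then

$$P(Y_v=0\mid U,\text{ earlier variables})=c_v\,1\{U_v^*=0\}\prod_u s_{uv}^{Y_u}.\tag{2.2.1}$$

Here $s_{uv}$ is $1/r_{uv}$ if $u$ was recoded and $r_{uv}$ otherwise, and $c_v>0$ is the product of the $r_{uv}$ over recoded $u$. So $s_{uv}$ determines $q_{uv}$, and $s_{uv}\ne1$ exactly on edges. Define

$$\eta_v=(1-Y_v)\prod_u s_{uv}^{-Y_u},\qquad \eta_A=\prod_{v\in A}\eta_v,\qquad c_A=\prod_{v\in A}c_v .$$

The $\eta_A$ form a basis for the same reason as the $\varepsilon_A$.

Fix $Z\in J$ and set $Y_{J\setminus Z}=0$. Write $\Delta[f]$ for the expectation of $f$ when $Y_Z$ is set to 1, minus its expectation when $Y_Z$ is set to 0. The next two lemmas say that weighting by $\eta_A$ imitates an intervention on $A$, and that this can cut away all treks but one.

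**Lemma 2.2.1:** In a pure net, let $A\subseteq V\setminus J$, and let $Y^A$ be the outcome when $Y_A$ is also set to 0. For every function $f$,

$$E[\eta_Af(Y)\mid U]=c_A\,1\{U_A^*=0\}\,E[f(Y^A)\mid U].$$

In particular, $\Delta[\eta_A\mid U]=0$.

**Lemma 2.2.2:** In the same setting, let $Z=u_0\to\cdots\to u_d$ be a path, $d\ge0$, with $S=\{u_1,\dots,u_d\}$ disjoint from $A\cup J$. Suppose that, for $i\geq 1$, every parent of $u_i$ other than $u_{i-1}$ is in $A\cup(J\setminus Z)$. Then

$$\Delta[\eta_AY_{u_d}\mid U]=c_{A\cup S}\,1\{U^*_{A\cup S}=0\}\prod_{i=1}^d(1-s_{u_{i-1}u_i}).$$

**Proof of Lemmas 2.2.1 and 2.2.2:** Given $U$, the probability of an outcome $y$ is a product with one factor for each non-randomized variable. By (2.2.1), multiplying by $\eta_v$ turns the factor of $v$ into $c_v1\{U_v^*=0\}1\{y_v=0\}$. This proves the first lemma.

With $Y_A$ set to 0 and $U$ given, the path is a binary Markov chain. Changing $Y_{u_{i-1}}$ from 0 to 1 changes the mean of $Y_{u_i}$ by $c_{u_i}1\{U^*_{u_i}=0\}(1-s_{u_{i-1}u_i})$. Such changes multiply along a binary chain, which proves the second. ∎

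## 3 IDENTIFICATION OF CAUSAL POWERS

### 3.1 A COMPLETE CRITERION FOR EXPERIMENTS

Call a variable *live* in the experiment $J$ if it belongs to $J$ or has an ancestor in $J$. We say that $J$ *exposes* the edge $u\to v$ if $v\notin J$ and either

(i) $u$ is live; or

(ii) the edge is preventive and $v$ has a live generative parent.

Clause (ii) never applies in a pure net.

**Theorem 3.1.1:** Fix a labeled DAG, an edge $e$, and any collection of experiments.

(a) If no experiment exposes $e$, then $q_e$ is identified at no parameter point. It can be moved through an interval without changing the data or any other power.

(b) If some experiment exposes $e$ and the net is pure, then $q_e$ is identified at every parameter point, by a rational function of the data of that experiment.

(c) If some experiment exposes $e$ in an arbitrary Cheng net, then $q_e$ is finitely identified.

For example, take noisy-OR gates with edges $Z\to a$, $Z\to b$ and $a\to b$, where $a$ and $b$ are confounded. The edge $Z\to b$ violates the usual exclusion restriction. Writing $p^z_{ij}=P(X_a=i,X_b=j\mid Z=z)$, we nevertheless have

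$$r_{Za}=\frac{p^1_{00}+p^1_{01}}{p^0_{00}+p^0_{01}},\qquad r_{Zb}=\frac{p^1_{00}}{r_{Za}\,p^0_{00}},\qquad r_{ab}=\frac{p^1_{10}-r_{Zb}\,p^0_{10}}{r_{Zb}\,p^0_{00}-p^1_{00}}.$$

**Proof of (a):** Let $e$ be $u\to v$. If $e$ is generative, let $W$ consist of $u$ and its ancestors. If $e$ is preventive, let $W$ consist of $\{u\}\cup gen(v)$ and their ancestors. By hypothesis, every experiment that omits $v$ is disjoint from $W$.

Change $q_e$ slightly, and mark the resulting functions with primes. For $A\subseteq V$, let $m'_A$ be the expectation of $\varepsilon'_A$ in the *original*, unmanipulated net. By Möbius inversion there is a unique signed measure $\nu'$ of total mass 1 with $\nu'(U_A=0)=m'_A$ for all $A$. It is close to $\nu$, and hence positive.

We claim that, in the original net, $E[\varepsilon'_A]=m'_A$ under every setting of every given experiment $J$, for all $A\subseteq V\setminus J$. If $v\notin A$, both sides equal $P(U_A=0)$.

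Suppose $v\in A$. The mean of $\varepsilon'_v$, given $U$ and the earlier variables, is

$$\psi=\frac{1-(h_v/h'_v)(1-g_v(1-U_v))}{g'_v}.$$

For either kind of edge, $\psi$ depends only on $X_W$ and $U_v$. Take a causal order that begins with $W$, and peel the variables outside $W$. This gives

$$E[\varepsilon'_A]=E\big[\varepsilon_{A\cap W}\;\psi\;1\{U_{A\setminus(W\cup\{v\})}=0\}\big].$$

The right side depends only on the joint law of $(U,X_W)$, which $J$ does not alter. This proves the claim.

By Lemma 2.1.1, the net with the new power and background law $\nu'$ gives the same expectations to the basis $\varepsilon'_A$. It therefore gives the same data. ∎

**Proof of (b):** Fix $J$ and a causal order. We compute $s_{uv}$ for all pairs in which $u$ is live, $v\notin J$, and $u$ precedes $v$. The pairs are taken in order of $v$, and for each $v$ in order of $u$.

Let $Z=u_0\to\cdots\to u_d=u$ be a shortest path from $J$ to $u$, and let $S=\{u_1,\dots,u_d\}$. Let $A$ consist of $v$ and all earlier variables outside $J\cup S$. Set $Y_{J\setminus Z}=0$. Every parent of a member of $A$ lies in $A\cup S\cup J$, so

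$$\eta_A=1\{Y_A=0\}\prod_{x\in A}\prod_{i=0}^d s_{u_ix}^{-Y_{u_i}}=\xi\,s_{uv}^{-Y_u},$$

where $\xi$ involves only parameters that have already been computed. The identity $\Delta[\eta_A]=0$ becomes

$$\Delta[\xi(1-Y_u)]+s_{uv}^{-1}\,\Delta[\xi Y_u]=0.$$

The second term is $\Delta[\eta_AY_u]$. A shortest path has no shortcuts, so Lemma 2.2.2 applies. Since $\nu$ is positive, this term is not zero. Neither, then, is the first, and

$$s_{uv}=-\frac{\Delta[\xi Y_u]}{\Delta[\xi(1-Y_u)]}.\tag{3.1.1}$$

∎

**Proof of (c):** Let $J$ expose $e$. Choose $Z\in J$ at the start of a shortest path from $J$ to the live variable in clause (i) or (ii). Let $L$ be the set of variables outside $J$ that $Z$ reaches without passing through another member of $J$, and let $N=V\setminus(J\cup L)$. The head of $e$ is in $L$, and no member of $N$ has a parent in $L\cup\{Z\}$.

A *context* is a setting of $X_{J\setminus Z}$ together with a value of $X_N$. Write $\chi$ for the indicator of that value, and $\Delta$ for the difference between $X_Z=1$ and $X_Z=0$. Peeling the variables of $L$ shows that

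$$\Delta[\chi\,\varepsilon_A]=0\quad\text{for every context and every }A\subseteq L.\tag{3.1.2}$$

Fix a directed spanning tree of $L\cup\{Z\}$ in $G$, rooted at $Z$. For $x\in L$, put $\tilde\varepsilon_x=\varepsilon_x$ if the tree edge into $x$ is generative, and $\tilde\varepsilon_x=1-\varepsilon_x$ if it is preventive. For an edge $u\to v$ from $L\cup\{Z\}$ into $L$, let $C$ be the set of members of $L$ that precede $v$ and are not on the tree path to $u$. With $\tilde\varepsilon_C=\prod_{x\in C}\tilde\varepsilon_x$, (3.1.2) gives

$$\Delta[\chi\,\tilde\varepsilon_C\,\varepsilon_v]=0.\tag{3.1.3}$$

Take a tangent vector that leaves the data unchanged to first order, and let $\delta_{uv}$ be its change in $-\log r_{uv}$. Differentiating (3.1.3) with the data held fixed gives linear equations for $\delta$, with coefficients rational in the parameters. The derivative of $\varepsilon_v$ with respect to $-\log r_{uv}$ is $X_u\varepsilon_v$ for a generative edge, and $X_u(\varepsilon_v-1/g_v)$ for a preventive edge.

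*Edges from $L\cup\{Z\}$ into $L$.* In the all-zero context only these edges occur, and we have one equation for each. The system is block triangular when the edges are grouped by head. It is therefore generically nonsingular if each diagonal block is nonsingular somewhere.

To evaluate the block of $v$, set all powers to zero except those of the tree edges whose heads precede $v$. The resulting net is pure, $X_N=U_N$, $X_v=U_v$, and $\tilde\varepsilon_C=\eta_C/c_C$. The entry in row $u\to v$ and column $u'\to v$ is

$$\Delta[\chi\,\tilde\varepsilon_C\,X_{u'}(1-U_v)]\qquad\text{or}\qquad-\Delta[\chi\,\tilde\varepsilon_C\,X_{u'}U_v].$$

If $u'$ comes after $u$, then $u'\in C$, and the entry is zero by Lemma 2.2.1. If $u'=u$, the entry is nonzero by Lemma 2.2.2. So the block is nonsingular, and generically $\delta$ vanishes on all these edges.

*Edges under clause (ii).* Let $l\notin L\cup\{Z\}$, and use the context in which only $X_l$ is 1. The remaining unknowns in (3.1.3) belong to edges $l\to x$. By (3.1.2), such an edge has coefficient zero if it is generative. The same holds if it is preventive and $x$ has no generative parent in $L\cup\{Z\}$, because $g_x$ is then constant in the context.

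Treat the other edges $l\to v$ in order of their heads. Each such $v$ has a generative parent $u\in L\cup\{Z\}$. By induction, the equation for $u\to v$ reduces to

$$\delta_{lv}\,\Delta[\chi\,\tilde\varepsilon_C/g_v]=0.$$

Evaluate the coefficient at the point used above, but with $q_{uv}>0$. There $1/g_v=r_{uv}^{-X_u}$, and the coefficient is nonzero by Lemmas 2.2.1 and 2.2.2. Hence generically $\delta_{lv}=0$. The Jacobian criterion finishes the proof. ∎

**Corollary 3.1.1:** In a pure net, suppose that only a causal order and the gate types are known. Let $Z$ be an instrument that is an ancestor of every other variable. Then the graph, all powers and the background law are identified at every parameter point. So, therefore, is every interventional and counterfactual distribution.

**Corollary 3.1.2:** Suppose $V$ is partitioned into known blocks whose backgrounds are mutually independent, with arbitrary confounding inside each block. Then Theorem 3.1.1 holds for passive data alone. For an edge into $v$, a variable counts as live if it or one of its ancestors lies outside the block of $v$.

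**Proof of Corollaries 3.1.1 and 3.1.2:** The recursion in (b) does not need to be told the graph. Formula (3.1.1) returns 1 for a non-edge, and each path it uses consists of edges found earlier. Lemma 2.1.1 then gives the background law.

For the second corollary we use the factorization of Tian and Pearl (2002). Let $Q_b$ be the law of block $b$ when all other variables are set. The passive law is $\prod_bQ_b$, and $Q_b=\prod_{v\in b}P(x_v\mid\text{earlier variables})$. Passive data are thus equivalent to the experiments $V\setminus b$, one for each block. In part (a), we may replace $\nu'$ by the product of its block marginals without changing any $Q_b$. ∎

### 3.2 UNKNOWN GRAPHS AND FEEDBACK

Now let $V$ have $n$ variables, and let $Z$ be an additional instrument. A *noisy-OR network with feedback* has arbitrary powers $q_{uv}\in[0,1)$, for $u\in V\cup\{Z\}$ and $v\in V\setminus\{u\}$. There are $n^2$ of these.

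The variables take the least solution of the noisy-OR equations. That is, a variable is on if it can be reached through switches that are on, starting from some $x$ with $U_x=1$, or from $Z$ if $Z=1$. This is the final state of the independent cascade model (Kempe, *et al.*, 2003), with arbitrarily dependent seeds.

We identify an outcome with its set of active variables, and write its law given $Z=z$ as a row vector $P^z$. We have $P^0=\nu\Phi$, where the matrix $\Phi$ depends only on the powers. It is triangular with respect to inclusion and has a positive diagonal, so it is invertible.

**Theorem 3.2.1:** Let $d$ be an integer with $0\le d<n-2-2\log_2n$. There is a null set $\mathcal E$ of distributions on $\{0,1\}^n$, depending only on $n$ and $d$, for which (a) below holds. It is semialgebraic, with codimension at least $2^{n-d-1}-2n^2$.

(a) Suppose two noisy-OR networks with feedback give the same $(P^0,P^1)$, and $P^0\notin\mathcal E$. Then they agree on $q_{uv}$ whenever the first has a path from $Z$ to $u$ that avoids $v$ and has at most $d$ edges.

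(b) For any $n$, if no path from $Z$ to $u$ avoids $v$, then $q_{uv}$ is not identified, whatever the positive background law.

Since $\Phi$ is invertible, (a) applies to *every* network for almost every background law. It covers zero powers, so it decides whether the edge is present. For $n=20$ we may take $d=9$, and for $n=100$ we may take $d=84$.

**Corollary 3.2.1:** With $d$ as above, consider acyclic pure nets with known gate types, but unknown graph and order. If every variable of the true net is within distance $d$ of $Z$, then for almost every background law the graph, the powers and the background law are identified.

**Corollary 3.2.2:** For a fixed true network, the conclusions of Theorem 3.2.1(a) and Corollary 3.2.1 also hold for almost every mixture of $k$ product laws as the background law, provided $k>n^2$.

The proofs rest on the fact that the response to the instrument does not involve the confounding. For $R\subseteq V$, let $\rho(R)$ be the probability that $Z$ reaches all of $R$ through switches inside $R\cup\{Z\}$. This is a polynomial in $r$. Define a matrix $K_r$ by

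$$K_r(T,T\cup R)=\rho(R)\prod_{u\in R\cup\{Z\}}\ \prod_{x\in V\setminus(T\cup R)}r_{ux}\qquad(T\cap R=\emptyset),$$

with $K_r(T,T')=0$ unless $T\subseteq T'$. The formula makes sense for any positive array $r$.

**Lemma 3.2.1:** In a noisy-OR network with feedback, $P^1=P^0K_r$. In an acyclic pure net, the laws of the recoded variables satisfy $P^1=P^0K_s$.

**Proof:** Use the same backgrounds and switches for both values of $Z$. The event that the outcome for $Z=0$ is $T$ depends only on $U$ and on switches with tails in $T$. On this event every switch from $T$ to $V\setminus T$ is off. So turning $Z$ on adds exactly those variables that $Z$ reaches within $V\setminus T$. That set depends on different switches, and it equals $R$ with probability $K_r(T,T\cup R)$.

For the second claim, view $\eta_A$ at $Z=z$ as a column vector $\eta_A^z$. For noisy-OR nets on the given DAG we have $P^0K_r\eta_A^1=P^1\eta^1_A=P^0\eta_A^0$. The possible $P^0$ span all row vectors, so $K_r\eta_A^1=\eta_A^0$. This identity is rational in $r$, and so remains true with $s$ in place of $r$. In the recoded net, then, $P^0K_s$ and $P^1$ agree on the basis $\eta_A^1$. ∎

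**Proof of Theorem 3.2.1:** The edges of a positive array are its entries different from 1. Call a pair of positive arrays $(r,r')$ *discordant* if $r_{uv}\ne r'_{uv}$ for some $u,v$ such that $r$ has a path from $Z$ to $u$ that avoids $v$ and has at most $d$ edges. We first show that, for such a pair,

$$\operatorname{rank}(K_r-K_{r'})\ge2^{n-d-1}.\tag{3.2.1}$$

Choose $u$, $v$ and the path $Z=u_0\to\cdots\to u_j=u$ with $j$ as small as possible. Let $S=\{u_1,\dots,u_j\}$. By minimality, $r$ has no forward shortcut along the path, and $r_{u_ix}=r'_{u_ix}$ whenever $i<j$ and $x\notin\{u_1,\dots,u_i\}$. Hence $r'$ has the same path, with the same parameters and no forward shortcut. For both arrays,

$$\rho(S)=\prod_{i=1}^j(1-r_{u_{i-1}u_i})\ne0.$$

Consider the submatrix of $K_r-K_{r'}$ with rows $T$ and columns $T'\cup S$, where $T,T'\subseteq V\setminus S$. Its entries vanish unless $T\subseteq T'$, so it is triangular. With $A=V\setminus(S\cup T)$, its diagonal entry at $T$ is

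$$\rho(S)\Big(\prod_{i<j}\prod_{x\in A}r_{u_ix}\Big)\Big(\prod_{x\in A}r_{ux}-\prod_{x\in A}r'_{ux}\Big).$$

For $v\notin A$, the last factor cannot vanish for both $A$ and $A\cup\{v\}$. So at least half of the $2^{n-j}$ diagonal entries are nonzero. This proves (3.2.1).

We now count dimensions, as is done for generic injectivity in phase retrieval (Balan, *et al.*, 2006). The triples $(r,r',p)$ with $(r,r')$ discordant, $p\in\mathbb R^{2^n}$ and $p(K_r-K_{r'})=0$ form a semialgebraic set. By (3.2.1), its dimension is at most

$$2n^2+2^n-2^{n-d-1}.$$

Its projection to $p$ is a cone of no greater dimension. Let $\mathcal E$ be the set of probability vectors in this cone. It has the stated codimension, which is positive by the bound on $d$. By Lemma 3.2.1, two discordant networks with the same data have $P^0\in\mathcal E$. This proves (a).

In (b), no simple path from $Z$ can use $u\to v$, so $K_r$ does not depend on $q_{uv}$. Increase $q_{uv}$ slightly, obtaining $\Phi'$, and put $\nu'=P^0\Phi'^{-1}$. This is a positive law close to $\nu$. The new network has the same $P^0$, and so the same $P^1=P^0K_r$. ∎

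**Proof of Corollaries 3.2.1 and 3.2.2:** The proof of (a) used only positive arrays, so it applies to the recoded arrays $s$. Given $u\ne v$, take a shortest path from $Z$ to $u$ in the true net. If it avoids $v$, the two nets agree on $s_{uv}$. Otherwise, both nets contain the path, because each of its edges has a tail reached without passing through its head. Acyclicity then excludes $u\to v$ from both. Lemma 2.1.1 gives the background law.

For the second corollary, fix $r$ and a discordant $r'$. The matrix $F=\Phi(K_r-K_{r'})$ has rank greater than $n^2$. Write $\nu=\nu_1+\dots+\nu_k$, with each $\nu_i$ a positive multiple of a product law. Classify the solutions of $\nu F=0$ by a maximal independent subfamily of the $\nu_iF$, of size $j$.

The $j$ scale factors of this subfamily are determined by the other coordinates, which costs $j$ dimensions. If $j\le n^2$, the subfamily spans a proper subspace of the range of $F$. Product laws span all measures, so each of the other $k-j$ components is then confined to a proper algebraic subset. In either case the solutions have codimension greater than $n^2$. Their union over the $n^2$ parameters of $r'$ is therefore a null cone. ∎

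### 3.3 TRANSFER FROM LINEAR MODELS

We return to acyclic nets and passive data, with no designated instrument. A *path diagram* is a DAG together with bidirected edges that show where confounding is allowed.

As a linear model, the diagram has a coefficient matrix $\Lambda=(\lambda_{uv})$ supported on the directed edges, and an error covariance $\Omega=(\omega_{uv})$ supported on the bidirected edges and the diagonal. The observed covariance is $\Sigma=M^{\mathsf T}\Omega M$, where $M=(I-\Lambda)^{-1}$. The entry $M_{yu}$ is the sum, over directed paths from $y$ to $u$, of the products of their coefficients.

As a binary net, the diagram requires $U_A$ and $U_{A'}$ to be independent whenever $A$ and $A'$ are disjoint and no bidirected edge joins them. Equivalently, each $P(U_A=0)$ factors over the bidirected components of $A$. The values of $P(U_A=0)$ on connected sets are then free coordinates, ranging over an open set (Drton and Richardson, 2008).

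**Theorem 3.3.1:** Suppose that $(\Lambda,\Omega)\mapsto\Sigma$ is generically finite-to-one for an acyclic path diagram. Then, for every assignment of noisy-OR and noisy-AND gates to its vertices, all causal powers are finitely identified from passive data.

Thus every criterion for identifying a whole acyclic linear model from covariances gives finite identification of the corresponding pure nets. This includes the half-trek criterion (Foygel, *et al.*, 2012).

The idea of the proof is to give the edge $u\to v$ a power of order $t^{v-u}$, where the vertices are numbered in causal order. All paths between two vertices then have the same order in $t$, while unions of distinct paths have higher order. The linear trek rule is recovered in the leading term.

**Proof:** *The two Jacobians.* Index rows by the pairs $\{v,w\}$ not joined by a bidirected edge, and columns by the directed edges. In both matrices below, an entry is zero unless the head of the edge belongs to the pair.

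Let $D^{\rm lin}$ have entry $(\Omega M)_{wu}$ in row $\{v,w\}$ and column $u\to v$. Differentiating $\Omega=(I-\Lambda)^{\mathsf T}\Sigma(I-\Lambda)$ at fixed $\Sigma$ shows that $-D^{\rm lin}$ gives the changes in those entries of $\Omega$ that must be zero. A kernel vector of $D^{\rm lin}$ thus gives a tangent vector that leaves $\Sigma$ unchanged. By hypothesis, we can fix $(\Lambda,\Omega)$ at which $D^{\rm lin}$ has full column rank.

In the binary net, put

$$m_A=E[\eta_A]=c_AP(U_A^*=0),\qquad \pi_u(A)=E[\eta_AY_u]/m_A .$$

The $m_A$ factor over components, so $E[\eta_v\eta_w]=E[\eta_v]E[\eta_w]$ for each row. Differentiate the logarithms of these identities with respect to $-\log s_{uv}$, holding the data fixed. The resulting matrix $D$ has entry $\pi_u(\{v,w\})-\pi_u(\{v\})$. By the Jacobian criterion, it is enough to show that $D$ generically has full column rank.

The equations $E[\eta_A]=m_A$ determine the law of $Y$. So $D$ is a rational function of $s$ and of the $m_A$ on connected sets. This function is the same for all gate assignments, and for each assignment its arguments range over an open set. We may therefore compute with noisy-OR gates. We may also substitute power series for the arguments, whether or not they represent probabilities.

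*The substitution.* Number the vertices $1,\dots,n$ in causal order, and put

$$q_{uv}=\lambda_{uv}t^{v-u},\qquad m_A=\prod_{x\in A}a_x\prod_{\{x,y\}\subseteq A,\ x<y}(1+\omega_{xy}t^{x+y}),$$

with series $a_x=1+O(t)$ to be chosen. These $m_A$ factor as required.

For $u\notin A$, let $R_u^A$ be the random set of vertices, including $u$, that reach $u$ through switches that are on, by paths avoiding $A$. Lemma 2.2.1 gives

$$1-\pi_u(A)=E\big[m_{A\cup R_u^A}\big]/m_A .$$

Here and below, the expectation is a finite sum over switch configurations, with weights polynomial in $q$. Call $v-u$ the *length* of $u\to v$. A configuration whose switched-on edges have total length $\ell$ has weight $O(t^\ell)$.

Now $1-\pi_u(\emptyset)$ equals $a_u$ times a series $1+O(t)$ that involves only earlier $a_x$. So we can choose the $a_u$ in turn to make

$$\pi_u(\emptyset)=(\Omega M)_{uu}\,t^{2u}.\tag{3.3.1}$$

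*Adding a vertex to $A$.* Let $u,w\notin A$ be distinct. Put $Q=R_u^{A\cup\{w\}}$, and let $H$ indicate that some switch from $w$ into $Q$ is on. If $H=0$, then $R_u^A=Q$. If $H=1$, then $R_u^A=Q\cup R_w^{A\cup Q}$.

The event that $Q$ and $H$ take given values depends only on switches with heads in $Q$, while $R_w^{A\cup Q}$ depends on other switches. Hence

$$\pi_u(A\cup\{w\})-\pi_u(A)=-E\Big[\frac{m_{A\cup Q}}{m_A}\,(\alpha+\beta)\Big],\tag{3.3.2}$$

where

$$\alpha=\prod_{x\in Q}(1+\omega_{xw}t^{x+w})-1,\qquad\beta=H\,\pi_w(A\cup Q).$$

The ratio in (3.3.2) is $1+O(t)$. Write $y=\min Q$.

We claim that, for nonempty $A$ not containing $u$,

$$\pi_u(A)=\pi_u(\emptyset)+O(t^{u+\min A}).\tag{3.3.3}$$

Use induction on $u$, adding the elements of $A$ one at a time by (3.3.2). Every configuration contains a path from $y$ to $u$, and $\alpha=O(t^{y+w})$. So the $\alpha$ term is $O(t^{u+w})$.

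If $H=1$, then $w<u$ and there is also a path from $w$ to $u$. The weight is then $O(t^{u-\min(w,y)})$. By induction and (3.3.1), $\beta=O(t^{w+\min(A\cup\{w,y\})})$. The product is $O(t^{u+\min(A\cup\{w\})})$, which proves (3.3.3).

*The leading term.* For an edge $u\to v$ and $w\neq v$, we show that

$$\pi_u(\{v,w\})-\pi_u(\{v\})=-t^{u+w}\big((\Omega M)_{wu}+O(t)\big).\tag{3.3.4}$$

If $w=u$, the left side is $-\pi_u(\{v\})$. Since $v>u$, the claim follows from (3.3.1) and (3.3.3).

Otherwise, apply (3.3.2) with $A=\{v\}$. The $\alpha$ term contributes at order $t^{u+w}$ only when the switched-on edges form a single path from $y$ to $u$ that avoids $w$. Its contribution is

$$\sum_y\omega_{wy}\,(M_{yu}-M_{yw}M_{wu}).$$

For the $\beta$ term there are two cases.

- If $y<w$, the configuration contains a path from $y$ to $u$ inside $Q$, and also an edge out of $w$. Its weight is $O(t^{u-y+1})$, while $\beta=O(t^{w+y})$. It contributes nothing at order $t^{u+w}$.
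- If $y>w$, then $\pi_w(\{v\}\cup Q)=t^{2w}((\Omega M)_{ww}+O(t))$. Only single paths from $w$ to $u$ contribute, and together they give $(\Omega M)_{ww}M_{wu}$.

The two contributions sum to $(\Omega M)_{wu}$, which proves (3.3.4).

Finally, multiply row $\{v,w\}$ of $D$ by $t^{-v-w}$ and column $u\to v$ by $t^{v-u}$. The result is $-D^{\rm lin}+O(t)$. So some minor of $D$ that uses all the columns is a nonzero rational function. ∎

## 4 COUNTEREXAMPLES

Two natural strengthenings of these results are false. Theorem 3.3.1 has no converse, and Theorem 3.2.1 needs some bound on path length.

### 4.1 FAILURE OF TRANSFER TO LINEAR MODELS

Take a complete DAG on $n\ge2$ variables, with all bidirected edges among them, and add an instrument with an edge to each. By Corollary 3.1.1, every pure net on this diagram is identified at every parameter point. The matrix $D^{\rm lin}$, however, has $n$ rows and $n(n+1)/2$ columns. The linear model therefore leaves at least $n(n-1)/2$ dimensions undetermined.

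### 4.2 FAILURE FAR FROM THE INSTRUMENT

For $n\ge4$, take a noisy-OR chain $Z=a_0\to a_1\to\cdots\to a_{n-4}$ and four further variables. Give $a_{n-4}$ an edge to each of the four, and include all twelve edges among the four. For each of these sixteen edges, $Z$ reaches the tail by a path that avoids the head and has at most $n-3$ edges.

Hold $P^0$ and the powers along the chain fixed. By Lemma 3.2.1, the sixteen powers affect $P^1$ only at the sixteen outcomes that contain the whole chain. These sixteen probabilities have a fixed sum, so they impose at most fifteen conditions.

Through almost every parameter point, then, there is a curve of powers giving the same $P^1$. Near that point, $\nu'=P^0\Phi'^{-1}$ is positive, so the curve consists of networks with the same data. The conclusion of Theorem 3.2.1(a) thus fails for $d=n-3$.

## 5 COMMENTS

The practical consequence is a change in what an experimenter has to manipulate. In a pure net with a known causal order and known gate types, randomizing the parentless variables is enough to estimate every edge. The remaining variables need only be measured, however they are confounded through their backgrounds. No faithfulness assumption is needed, because Lemma 2.2.2 isolates one trek, which has nothing to cancel against.

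These conclusions depend on the form of the gates. The switches must be independent, and unmeasured causes must act only through backgrounds that the experiment does not change. The assumptions are testable, since one instrument gives $2^n-1$ invariance equations for at most $n^2$ powers. Our results concern identification only. Formula (3.1.1) gives a consistent plug-in estimator, but its denominator can be very small in a large or deep net, and we prove no bound on sample size.

Several questions remain open. We do not know whether the finitely many values in Theorem 3.1.1(c) generically reduce to one, or whether Theorem 3.3.1 extends to mixed gates. A gap of logarithmic width also remains between Theorem 3.2.1 and the example of section 4.2.
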